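# Explaining Graph Neural Networks with Unbounded Aggregation: A Complete Classification over Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which minor-closed graph classes the predictions of Graph Neural Networks (GNNs) with sum or mean aggregation can be explained in polynomial time. Known algorithms for factual and counterfactual explanations require bounded treewidth and bounded aggregation. We make three contributions. First, we classify the exact data complexity of five explanation queries on every minor-closed class. For sum aggregation, four queries are tractable on bounded treewidth, but minimum sufficient reasons are NP-hard on unions of paths. For mean aggregation, all five are as hard on forests of stars as on arbitrary graphs. Second, we show that any fixed additive tolerance on the output score changes this picture. For every network built from averaging and continuous maps, including mean and attention GNNs, all five queries become tractable on every proper minor-closed class. The exponent of the running time depends only on the class, and size budgets are met exactly. Third, we prove that this fails on the class of all graphs, unless P = NP.

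## 1 Introduction

We study when predictions of Graph Neural Networks (GNNs) admit efficiently computable explanations with formal guarantees. Sandrock et al. (2026) formalised five explanation queries: checking a sufficient reason (CSR), finding a minimum one (MSR), finding an inclusion-minimal one (FMSR), counting completions (CC), and finding a closest counterfactual (MCR). They showed that all five are hard even for a fixed GNN. They also showed that all five are fixed-parameter tractable in the treewidth if the GNN is *bounded*, that is, if it ignores multiplicities above a constant.

Sum, mean and attention are not bounded. Hence the positive result does not cover GIN (Xu et al., 2019), GraphSAGE with mean aggregation (Hamilton et al., 2017), GCN (Kipf & Welling, 2017) or GAT (Veličković et al., 2018) as real-valued functions. Nor does it cover sum or mean pooling. For unbounded aggregation, Sandrock et al. (2026, Theorem 8) show that CSR can be co-W[1]-hard in the treewidth. This leaves open whether standard GNNs can be explained in polynomial time even on trees. We answer this question for every minor-closed class. We make three main contributions:

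**Table 1:** Data complexity on a minor-closed class. *Easy:* all five queries take polynomial time. *Mixed:* MSR is NP-complete and the other four take polynomial time. *Hard:* CSR, MSR, FMSR, CC and MCR are complete for coNP, $\Sigma_2^{\mathsf P}$, $\mathsf{FP}^{\mathsf{NP}}$, #P and NP, respectively. Upper bounds hold for each GNN and each fixed tolerance. Lower bounds hold for some fixed GNN and tolerance.

| Level | The class | Sum GNNs, exact | Mean GNNs, exact | Averaging GNNs, with tolerance |
|---|---|---|---|---|
| 0 | excludes a path and a star forest | easy | easy | easy |
| 1 | contains all paths, excludes a star forest | mixed | mixed | easy |
| 2 | contains all star forests, excludes a planar graph | mixed | hard | easy |
| 3 | contains all planar graphs, excludes some graph | hard | hard | easy |
| 4 | contains all graphs | hard | hard | all five NP-hard |

**Exact classification.** Three obstructions govern the exact complexity: paths, star forests and planar graphs. Bounded treewidth suffices for four queries under sum aggregation, and for none under mean aggregation. Thus mean aggregation is the harder one to explain exactly, although it distinguishes fewer graphs.

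**Tractability beyond treewidth.** Our main result concerns *averaging GNNs*, which include mean and attention networks. If scores within $\varepsilon$ of the decision threshold may be treated as ties, all five queries take time $O(n^c)$ on every proper minor-closed class. The exponent $c$ depends neither on the GNN nor on $\varepsilon$, and degrees are unrestricted. In particular, we obtain an efficient approximation scheme for a problem whose exact version is $\Sigma_2^{\mathsf P}$-complete on star forests.

**Matching limits.** Unless P = NP, this algorithm cannot be extended to all graphs, and its running time for MSR cannot be made polynomial in $1/\varepsilon$.

**Organisation of the paper.** Sections 2 and 3 cover related work and notation. Section 4 defines the queries and states the classification. Section 5 treats exact explanations, and Section 6 treats explanations with tolerance. Section 7 discusses limitations. The appendix contains the full proofs.

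## 2 Related Work

**Complexity of explainability.** Barceló et al. (2020b) compared model classes through the complexity of explanation queries. The closest work to ours is Sandrock et al. (2026), who moved these queries to graphs. We use their definitions and their device of making the GNN check its own input encoding, so that every sufficient reason must contain that encoding. Proposition 5 is a direct adaptation of their reductions.

**Aggregation and verification.** Barceló et al. (2020a) and Schönherr & Lutz (2025) relate sum and mean aggregation to modal logics. Sälzer & Lange (2023) study the decidability of GNN verification, and Hojny et al. (2024) verify robustness by mixed-integer programming. Our concern is worst-case polynomial time on a given graph class.

**Counting constraints on tree-like graphs.** Szeider (2011) and Knop et al. (2019) add cardinality constraints to Courcelle's theorem, and our exact algorithms use the same kind of dynamic programming. Lampis (2014) and Dreier et al. (2023) approximate such constraints by rounding counters, an idea we use for CC. Dreier et al. also show that comparisons between universally quantified sets cause hardness on paths and shallow trees, and their tractable logic excludes them. MSR involves such comparisons at every vertex and in every layer.

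**Approximation on minor-free graphs.** Deleting a small part of a graph to simplify it goes back to Baker (1994). We use decompositions due to Demaine et al. (2005) and Dvořák & Sereni (2020). Romero et al. (2023) use related ideas for Max-CSPs, which have one level of optimisation and an additive objective. MSR has two levels and a nested nonlinear objective. We handle it using the Shapley–Folkman lemma (Starr, 1969) and the rounding of basic solutions of linear programs (Lenstra et al., 1990). Finally, our hardness proof for mean aggregation uses the observation of Wojtczak (2018) that prime denominators make subset sum strongly NP-hard.

## 3 Preliminaries

**Graphs, partial instances, and completions.** A graph $G=(V,E,\lambda)$ is simple and undirected, with $n$ vertices and attributes $\lambda:V\to\{0,1\}^m$. Its *entries* are its edges and its $mn$ attribute values. *Changing* an entry means deleting the edge or flipping the value. If $H$ arises from $G$ by changing entries, $\mathrm{dist}(G,H)$ is the number of changed entries. A *partial instance* $S$ is a set of entries. Its *completions* are the graphs obtained by changing any set of entries outside $S$.

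A class $\mathcal C$ restricts only the underlying graph $(V,E)$. It is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. It is *proper* if it omits some graph. A *star forest* is a disjoint union of stars and isolated vertices. All norms are maximum norms.

**Sum and mean GNNs.** A GNN $\mathcal M$ computes a *score* $f(G)\in\mathbb R$, and $\mathcal M(G)=1$ iff $f(G)>0$. Starting from $h_v^0=\lambda(v)$, put

$$h_v^l=\mathrm{comb}_l\big(h_v^{l-1},\ \mathrm{agg}\{\!\{h_u^{l-1}:u\in N(v)\}\!\}\big),\qquad f(G)=\mathrm{head}\big(\mathrm{agg}\{\!\{h_v^L:v\in V\}\!\}\big).$$

Here $\mathrm{comb}_l$ and $\mathrm{head}$ are ReLU networks with rational weights. In a *sum GNN*, $\mathrm{agg}$ is the sum. In a *mean GNN*, it is the mean, which is $0$ on the empty multiset. Arithmetic is exact.

**Averaging GNNs.** Let $\kappa_v=1+\deg(v)$. An *averaging GNN* computes

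$$a_v^l=\frac1{\kappa_v}\Big(\mathrm{self}_l(h_v^{l-1})+\sum_{u\in N(v)}\mathrm{msg}_l(h_v^{l-1},h_u^{l-1})\Big),\qquad r^l=\frac1n\sum_{v\in V}h_v^l,$$

$$h_v^l=\mathrm{comb}_l(h_v^{l-1},a_v^l,r^{l-1}),\qquad f(G)=\mathrm{head}(r^L),$$

where all maps are arbitrary continuous functions. We call $a_v^l$ and $r^l$ the *aggregates*.

One coordinate of $a_v^l$ can hold $1/\kappa_v$. Dividing by $\max(1-1/\kappa_v,\,1/2)$ then recovers the usual neighbourhood mean, so mean GNNs are averaging GNNs. Softmax attention is a quotient of two averages. Its denominator is bounded away from zero on nonempty neighbourhoods because features are bounded, so it is covered too. On graphs of bounded degree, $\kappa_v$ itself can be recovered, which covers sum aggregation with mean pooling.

**Computational complexity.** The GNN is always fixed. Hardness is under many-one reductions for exact decision problems and under Turing reductions otherwise. Sum and mean GNNs can be evaluated in polynomial time, since the denominators in layer $l$ divide $(Q\cdot n!)^l$ for a constant $Q$. The membership results of Sandrock et al. (2026) therefore supply the upper bounds for all entries marked *hard*.

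## 4 Formal Explanations with and without Tolerance

Given $G$ and its label, let $g=f$ if $\mathcal M(G)=1$ and $g=-f$ otherwise. A graph $H$ keeps the prediction if $g(H)>0$ and changes it if $g(H)<0$. A partial instance $S$ is a *sufficient reason* if all its completions keep the prediction. Its *value* is

$$\mathrm{val}(S)=\min\{g(H):H\text{ is a completion of }S\}.$$

The exact queries below are those of Sandrock et al. (2026). Their versions with tolerance $\varepsilon$ may resolve scores in $[-\varepsilon,\varepsilon]$ either way.

> **CheckSufficientReason (CSR).** Given $G$ and $S$, decide whether $S$ is sufficient.
> *With tolerance:* accept if $\mathrm{val}(S)>\varepsilon$, and reject if $\mathrm{val}(S)<-\varepsilon$.

> **MinimumSufficientReason (MSR).** Given $G$ and $k$, decide whether some $S$ with $|S|\le k$ is sufficient.
> *With tolerance:* accept if $\max_{|S|\le k}\mathrm{val}(S)>\varepsilon$, and reject if this maximum is below $-\varepsilon$.

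> **FindMinimalSufficientReason (FMSR).** Given $G$, return an inclusion-minimal sufficient reason.
> *With tolerance:* return $S$ with $\mathrm{val}(S)\ge-\varepsilon$ and $\mathrm{val}(S\setminus\{e\})\le\varepsilon$ for all $e\in S$.

> **CountCompletions (CC).** Given $G$ and $S$, count the completions that keep the prediction.
> *With tolerance:* return a number between the counts of completions with $g>\varepsilon$ and with $g\ge-\varepsilon$.

> **MinimumChangeRequired (MCR).** Given $G$ and $k$, decide whether some $H$ with $\mathrm{dist}(G,H)\le k$ changes the prediction.
> *With tolerance:* accept if the minimum of $g$ over these graphs is below $-\varepsilon$, and reject if it exceeds $\varepsilon$.

In both versions, FMSR reduces to CSR. Start with all entries, consider each once, and remove it if CSR accepts the result. This is correct because sufficiency and value are monotone in $S$.

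**Theorem 1.** *For every minor-closed class $\mathcal C$, the data complexity of the five queries on $\mathcal C$ is as given in Table 1.*

Appendix D assembles this theorem from the results of the next two sections.

## 5 Computational Complexity of Exact Explanations

We begin with the tractable cases.

**Theorem 2.** *Fix integers $w$ and $c$.*

*(a) For every sum GNN, CSR, FMSR, CC and MCR take polynomial time on graphs of treewidth at most $w$.*

*(b) For every mean GNN, the same holds if, in addition, at most $c$ vertices have degree above $c$. Without this degree condition, the four queries can be answered with tolerance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

*(c) For both models, MSR takes polynomial time on graphs where deleting at most $c$ vertices leaves components of size at most $c$.*

*Proof sketch.* In (a) and (b), features range over polynomially many values. A dynamic program guesses the features of each vertex and checks them against its neighbourhood sum. In (c), there are only polynomially many partial instances up to symmetry. □

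The restriction in (c) is much stronger than bounded treewidth. The next theorem shows why it is needed.

**Theorem 3.** *There are a sum GNN and a mean GNN for which MSR is NP-hard both on disjoint unions of paths and on star forests. This holds even with tolerance $1/2$ for the sum GNN and $1/(2n)$ for the mean GNN.*

*Proof sketch.* Each component is an item whose size is its number of vertices. A completion changes the prediction by selecting items of a prescribed total size. Fixing one attribute blocks one item. With suitable sizes, blocking all selections amounts to finding a vertex cover. □

For mean aggregation, star forests already produce the full complexity of general graphs.

**Theorem 4.** *On star forests, for suitable two-layer mean GNNs, CSR is coNP-complete, MSR is $\Sigma_2^{\mathsf P}$-complete, FMSR is $\mathsf{FP}^{\mathsf{NP}}$-complete, CC is #P-complete and MCR is NP-complete.*

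*Proof sketch.* The centre of a star computes a fraction whose denominator is its degree. We choose the degrees to be products of a few primes. The pooled value then vanishes only if one linear equation holds for each prime. Stars thus interact through shared prime factors, and these interactions can encode any circuit. □

For sum aggregation, the full complexity appears on planar graphs.

**Proposition 5.** *The five completeness statements of Theorem 4 hold for sum GNNs on planar graphs.*

## 6 Explanations with Tolerance on Minor-free Graphs

We now state the main result. It covers the mean GNNs of Theorem 4, and it applies to classes of unbounded treewidth.

**Theorem 6.** *For every proper minor-closed class $\mathcal C$ there is a constant $c$ with the following property. For every averaging GNN and every $\varepsilon>0$, all five queries can be answered on $\mathcal C$ with tolerance $\varepsilon$ in deterministic time $O(n^c)$. In the same time, given $k$, one can compute $S$ and $H$ with*

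$$|S|\le k,\qquad \mathrm{val}(S)\ge\max_{|S'|\le k}\mathrm{val}(S')-\varepsilon,$$

$$\mathrm{dist}(G,H)\le k,\qquad g(H)\le\min_{\mathrm{dist}(G,H')\le k}g(H')+\varepsilon.$$

*The hidden constant depends on $\mathcal C$, the GNN and $\varepsilon$.*

In particular, suppose that some partial instance of size at most $k$ has value above $\varepsilon$. Then the output $S$ is an exact sufficient reason for the original GNN, and its size is at most $k$. The analogous statement holds for counterfactuals.

*Proof sketch.* There are three steps.

First, we let the player who chooses the completion also guess all aggregates, and we charge a penalty for violating their defining equations. Weighting errors by degree shows that a constant penalty factor makes wrong guesses unprofitable. The same estimate shows that one edge affects the score by $O(1/n)$.

Second, we delete a small fraction of the edges to reach bounded treedepth. By the first step, this changes the score only slightly, for all completions at once.

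Third, we solve the resulting max–min problem on a tree of bounded height. A partial instance acts on a subtree through the *set* of vectors that its completions can produce, and there may be exponentially many such sets. After scaling by the subtree size, constantly many shapes approximate them all. Small subtrees of equal shape matter only through their total size, by the Shapley–Folkman lemma. A linear program distributes the small subtrees among the shapes, and its solution can be rounded without increasing the size of the explanation. □

The theorem also holds for GCNs and for networks with global softmax attention, both with mean pooling (Appendix C.4). By Theorem 3, the running time for MSR cannot be polynomial in $1/\varepsilon$ unless P = NP. The excluded minor is needed as well.

**Theorem 7.** *There is an $\varepsilon>0$ such that each of the five queries with tolerance $\varepsilon$ is NP-hard for some mean GNN, even on graphs of bounded degree.*

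## 7 Conclusion, Limitations and Future Work

We classified five explanation queries for sum and mean GNNs on all minor-closed classes. For exact explanations, bounded treewidth helps only partly under sum aggregation and is insufficient under mean aggregation. With a fixed tolerance, excluding any minor makes all five queries tractable for averaging GNNs.

The constants in Theorem 6 are very large, so the theorem does not yet give a practical method. Under mean pooling, a fixed tolerance cannot resolve the effect of $o(n)$ edge deletions. Theorem 2(b) reaches this finer scale for four queries on bounded treewidth, while Theorem 3 shows that MSR is hard there. Theorem 4 relies on exact arithmetic. All our lower bounds concern constructed networks, and trained networks may be easier.

Open directions include edge additions, tolerance for networks that mix averaging with max pooling, and classes that are closed only under subgraphs.

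## A Exact Algorithms

Consider a graph $(V,E)$, a set $E_0\subseteq E$, an integer $R$ and a polynomial-time predicate $\mathrm{ok}$. A *run* consists of an edge set $E'$ with $E_0\subseteq E'\subseteq E$ and states $\sigma_v\in\{-R,\dots,R\}^q$ such that $\mathrm{ok}(v,\sigma_v,\sum_{uv\in E'}\sigma_u)$ holds for every $v$.

**Lemma 1.** *For fixed $q$ and bounded treewidth, the number of runs for each value of $(|E'|,\sum_v\sigma_v)$ can be computed in time polynomial in $n$ and $R$.*

*Proof.* Take a nice tree decomposition with empty root bag in which each edge is introduced once (Cygan et al., 2015). At each node, count partial runs according to four items: the states of the bag vertices, their neighbourhood sums over the edges chosen so far, the number of chosen edges, and the sum of the states of the forgotten vertices. There are polynomially many such indices.

An introduced vertex receives any state and the sum zero. An introduced edge is either chosen, which updates both sums and the edge count, or omitted if it lies outside $E_0$. When a vertex is forgotten, all its edges have been introduced, so we test $\mathrm{ok}$ and add its state to the total. At a join, the states agree, the other indices add, and the counts multiply. Each run is counted once. □

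**Proof of Theorem 2.** Choose an integer $Q$ such that, for every positive integer $D$, each $\mathrm{comb}_l$ maps vectors over $\frac1D\mathbb Z$ to vectors over $\frac1{QD}\mathbb Z$.

(a) All features lie in $Q^{-L}\mathbb Z$ and have magnitude $O(n^L)$. Let the state of $v$ consist of the integers $Q^L(h_v^0,\dots,h_v^L)$, a constant $1$, and the number of flipped attributes at $v$. The predicate $\mathrm{ok}$ checks the last two coordinates, the layer equations, and that $h_v^0$ is a Boolean vector allowed by $S$. Let $E_0$ be the set of edges in $S$.

By induction on the layers, each completion corresponds to exactly one run. The pair $(|E'|,\sum_v\sigma_v)$ determines its score and its distance from $G$. Lemma 1 thus solves CSR and CC, and with $S=\emptyset$ it solves MCR. FMSR reduces to CSR.

(b) Enumerate the degrees that the at most $c$ high-degree vertices have in the completion. The predicate $\mathrm{ok}$ checks them using the constant coordinate. Let $D$ be $c!$ times the product of the nonzero enumerated degrees, so $D\le c!\,n^c$. Every nonzero degree divides $D$. Hence all features are bounded and lie in $(QD)^{-L}\mathbb Z$, and we proceed as in (a).

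For the second claim, round every neighbourhood mean to a multiple of $1/D$, where $D=\Theta(1/\varepsilon)$. Averaging does not increase the maximum error, and all maps are Lipschitz. So the score changes by at most $\varepsilon$ on every graph, for a suitable constant in $D$. The rounded features take $\mathrm{poly}(1/\varepsilon)$ values, and the argument of (a) applies to the rounded network.

(c) Find the deletion set $X$ by brute force. These graphs satisfy the hypotheses of (a) and (b) with constants $2c$, so CSR takes polynomial time. Number the vertices inside each component of $G-X$. The *kind* of a component records its attributes, its internal edges and its edges to $X$. There are constantly many kinds, and each has constantly many subsets of entries.

Up to an automorphism of $G$, a partial instance is determined by its entries inside $X$ and by the number of components of each kind that carry each subset. We enumerate these polynomially many candidates and test each one. □

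## B Completeness Proofs

The next two proofs use one attribute $B$, called the *bit*, and one attribute for each of finitely many *types*. A vertex is *valid* if exactly one type attribute is $1$. Invalid vertices have no type.

The first layer ignores the neighbours and computes Boolean functions of the attributes. The second layer aggregates them. It can multiply $\beta\in\{0,1\}$ by $x\in[-1,1]$, since

$$\beta x=\mathrm{ReLU}(x+\beta-1)-\mathrm{ReLU}(-x+\beta-1).$$

We also use the following observation. If changing a single entry of $G$ changes the prediction, then every sufficient reason contains that entry.

### B.1 Proof of Theorem 3

We reduce from VertexCover, with vertex set $\{1,\dots,N\}$ and budget $k\le N$.

**Items.** Put $a_i=i+2Ni^2$. For $i\ne j$, the sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Let

$$K=2a_N+1,\qquad s_i=K+a_i,\qquad t=(2N+7)K.$$

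Create one item of size $s_i$ for each vertex $i$, and $k+1$ items of size $t-s_i-s_j$ for each edge $ij$.

The vertex items have total size below $t$, and each edge item has size above $t/2$. So a set of items of total size $t$ contains exactly one edge item, say for $ij$. Its vertex items sum to $s_i+s_j\in(2K,3K)$. There are therefore exactly two of them, and they are $i$ and $j$.

Blocking $k$ items leaves a copy of every edge item. Consequently, at most $k$ items can meet all sets of total size $t$ iff there is a vertex cover of size at most $k$.

**The graph.** Represent an item of size $s$ by a rooted tree on $s$ vertices. Use either paths rooted at an end or stars rooted at the centre. The *colour* of an item vertex is its depth modulo $3$. Roots have type Root, and other item vertices of colour $c$ have type $\mathrm{Inner}_c$. Add $t$ isolated vertices of type Target and one of type Unit. All bits are $0$.

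**The GNN.** Define four counts:

- $\mathrm{Err}$ counts the invalid vertices and the $\mathrm{Inner}_c$ vertices with no neighbour of colour $c-1$.
- $U$ counts the $\mathrm{Inner}_c$ vertices that have a neighbour of colour $c-1$ with a different bit.
- $Z$ is the number of Root and Inner vertices with bit $1$, minus the number of Target vertices.
- $I$ counts the Unit vertices.

At a vertex of degree at most two, $\min(1,2\cdot\mathrm{agg})$ tests for a neighbour with a given property, under either aggregation. Inner vertices have degree at most two in every graph considered below. The sum GNN outputs

$$\min(I,\ 2U+2|Z|-I)-2\,\mathrm{Err}.$$

This expression is positively homogeneous, so the mean GNN with the same head outputs it divided by $n$. On $G$, the expression equals $1$.

**Correctness.** Let $S_0$ consist of all edges and type attributes. The parent of an $\mathrm{Inner}_c$ vertex is its only neighbour of colour $c-1$. Hence changing one entry of $S_0$ gives $\mathrm{Err}\ge1$ and $I\le1$, and the expression is at most $-1$. So every sufficient reason contains $S_0$.

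On a completion of $S_0$, the expression is $-1$ if $U=Z=0$ and $1$ otherwise. The first case holds iff the bits are constant on each item and the items with bit $1$ have total size $t$. Fixing a bit inside an item blocks that item. Thus a sufficient reason of size at most $|S_0|+k$ exists iff the vertex cover exists.

Before division by $n$, every partial instance has value $1$ or at most $-1$. This gives the claims about tolerance. □

### B.2 Proof of Theorem 4

**From circuits to equations.** Take a circuit of NAND gates with bounded fan-out. Introduce an unknown for each input, and two unknowns $o,s$ for each gate. A gate with inputs $x,y$ and output $o$ contributes the equation

$$x+y+2o-s=2.$$

Add $o=1$ for the output gate. For each unknown $z$ introduced so far, add an unknown $\bar z$ and the equation $z+\bar z=1$.

All nonnegative integer solutions are Boolean, and they correspond bijectively to the satisfying assignments. The system $Az=b$ has $b\ne0$, entries in $\{-2,\dots,2\}$, and $O(1)$ nonzero entries per column. The following construction uses only these last three properties.

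**The graph.** Let $A$ have $M$ rows and $J$ columns. Choose distinct primes $p_1,\dots,p_M>4M(J+1)$ of polynomial size. Create a *variable star* of weight $\sum_iA_{ij}/p_i$ for each column $j$, and a *constant star* of weight $-b_i/p_i$ for each row $i$. The absolute values of all weights sum to less than $1/2$.

Write the weight of a star as $a/d$, where $d$ is a product of $O(1)$ of the primes $p_i$. Give each star its own prime $R>2J$, of polynomial size and different from all $p_i$. The star has $dR$ leaves. Of these, $|a|R$ have *mark* $\operatorname{sgn}(a)$ and the rest have mark $0$. The mean mark is therefore the weight.

Centres have type Hub. Leaves have a Spoke type, which records the mark and a *flag*. Exactly the leaves of constant stars are flagged. The centres of constant stars have bit $1$, and all other bits are $0$. The graph has polynomial size.

**The GNNs.** A hub is *active* if its bit is $1$. Vertices that are not spokes have mark $0$. Let $Z$ be the sum, over all active hubs, of the mean mark of their neighbours. Let $\mathrm{Err}$ be the sum of the following nonnegative terms:

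- $1$ for each invalid vertex;
- for each hub, $1$ minus the fraction of its neighbours that are spokes;
- for each unflagged spoke, $1$ minus the fraction of its neighbours that are hubs;
- for each flagged spoke, $1$ minus the fraction of its neighbours that are active hubs.

Fractions are $0$ at isolated vertices. Two-layer mean GNNs compute the scores

$$f_-=(|Z|-\mathrm{Err})/n,\qquad f_+=(|Z|+\mathrm{Err})/n.$$

Let $S_0$ consist of all edges, all type attributes and the bits of the centres of constant stars. Consider a completion of $S_0$ in which the variable centres have bits $z\in\{0,1\}^J$. It satisfies

$$\mathrm{Err}=0,\qquad Z=\sum_{i=1}^M\frac{(Az-b)_i}{p_i}.\tag{1}$$

If $Z=0$, then $p_i$ divides $(Az-b)_i$ for each $i$. Since $|(Az-b)_i|\le2J+2<p_i$, we have $Z=0$ iff $Az=b$. As $b\ne0$, both GNNs predict $1$ on $G$.

**CSR, FMSR and CC.** We use $f_-$. Changing one entry of $S_0$ gives $\mathrm{Err}\ge1$. It activates no new hub, and it at most doubles the absolute contribution of any star, so $|Z|<1$. Hence every sufficient reason contains $S_0$.

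By (1), $S_0$ is sufficient iff the circuit is unsatisfiable. This proves coNP-hardness of CSR. An FMSR oracle returns $S_0$ exactly in that case, so it simulates an NP oracle. If there are $\ell$ leaves and $s$ satisfying assignments, then CC on $S_0$ returns $2^\ell(2^J-s)$. This proves #P-hardness.

**MSR.** We again use $f_-$ and reduce from the $\Sigma_2^{\mathsf P}$-complete problem of deciding $\exists x\in\{0,1\}^k\,\forall y\ \neg\Phi(x,y)$. Introduce inputs $u_i^0,u_i^1$ for $i\le k$ and form the circuit

$$\bigvee_i(u_i^0\wedge u_i^1)\ \vee\ \Big(\Phi(x,y)\wedge\bigwedge_i u_i^{x_i}\Big).$$

Suppose that setting at most $k$ of the $u$-inputs to $0$ makes it unsatisfiable. Then exactly one input of each pair is set to $0$, leaving some $u_i^{\alpha_i}$ free. After such a choice, the circuit is unsatisfiable iff $\forall y\,\neg\Phi(\alpha,y)$.

In its system of equations, replace every column that does not belong to a $u$-input by $k+1$ copies. Summing the copies turns a Boolean solution of the new system into a nonnegative integer solution of the old one. Conversely, fixing at most $k$ unknowns to $0$ leaves a free copy of each duplicated column. So fixing copies never helps to exclude all solutions.

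Build the star forest for the new system. A sufficient reason of size at most $|S_0|+k$ consists of $S_0$ and at most $k$ further bits, all fixed to $0$. By (1), it exists iff the quantified formula is true.

**MCR.** We use $f_+$ and budget $J$. A solution of $Az=b$ gives a graph of score $0$ within distance $J$.

Conversely, suppose that $\mathrm{dist}(G,H)\le J$ and $f_+(H)\le0$. Then $\mathrm{Err}=Z=0$. No vertex is isolated, so no edge was deleted. Each star has an unchanged leaf, so its centre is a hub, and this hub is active if the star is constant. It follows that all leaves are spokes.

The sum of the marks in a star has changed by an integer $e$ with $|e|\le2J<R$. Its mean mark is now $a/d+e/(dR)$. If $e\ne0$ for an active star, then $e/(dR)$ is the only term of $Z$ whose reduced denominator is divisible by $R$. This contradicts $Z=0$. Hence (1) holds for $H$, and its bits solve $Az=b$. □

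### B.3 Proof of Proposition 5

The reductions of Sandrock et al. (2026, Theorems 2–6) use Boolean combinations of statements that at least $p$ vertices satisfy a graded modal formula. Sum GNNs compute the indicators of such formulas (Barceló et al., 2020a), and a ReLU head can threshold the resulting integer counts. It remains to make the instances planar.

For CSR and FMSR, their graphs are the instance of 4-colourability and its subdivision. Merge two of the four colours in their sentences and start from planar 3-colourability, which is NP-complete (Garey et al., 1976).

For MCR and CC, their reductions keep the input graph. On planar graphs, vertex cover is NP-complete (Garey et al., 1976) and counting independent sets is #P-complete (Vadhan, 2001).

For MSR, their graph is the subdivided variable–clause incidence multigraph of a formula $\exists X\forall Y\,\psi$ in 3-DNF, together with one planar auxiliary component. The crossover construction of Lichtenstein (1982) turns $\neg\psi$ into a planar 3-CNF $\psi'$ with $\neg\psi\equiv\exists Y'\psi'$. We use the equivalent formula $\exists X\forall Y\forall Y'\neg\psi'$. Padding short clauses with repeated literals preserves planarity. □

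## C Results for Explanations with Tolerance

Fix a proper minor-closed class $\mathcal C$. There is a constant $\rho$ such that $\sum_v\kappa_v\le\rho n$ for all its graphs (Mader, 1967). Completions of graphs in $\mathcal C$ also lie in $\mathcal C$.

We first simplify the network. By induction on the layers, all features and aggregates lie in a cube that does not depend on the graph. Approximate each map on a larger cube by a ReLU network with rational weights and clipped output. The original maps are uniformly continuous there, and averaging does not increase the maximum error. So the change in score can be made arbitrarily small, uniformly over all graphs.

We may therefore assume that all maps are rational ReLU networks that are $\Lambda$-Lipschitz and have norm at most $\Lambda$ everywhere, for an integer $\Lambda\ge1$.

### C.1 An exact penalty

A *guess* on a graph $H$ consists of vectors $\hat a_v^l$ and $\hat r^l$ of norm at most $\Lambda$. It defines features by $\hat h_v^0=\lambda(v)$ and $\hat h_v^l=\mathrm{comb}_l(\hat h_v^{l-1},\hat a_v^l,\hat r^{l-1})$. Its *residuals* are

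$$R_v^l=\mathrm{self}_l(\hat h_v^{l-1})-\hat a_v^l+\sum_{u\in N_H(v)}\big(\mathrm{msg}_l(\hat h_v^{l-1},\hat h_u^{l-1})-\hat a_v^l\big),\qquad R_\circ^l=\sum_v(\hat h_v^l-\hat r^l).$$

Let $R_v$ and $R_\circ$ be the concatenations over all layers, and put $P=\|R_\circ\|+\sum_v\|R_v\|$.

**Lemma 2.** *There is an integer $C$ such that $|\mathrm{head}(\hat r^L)-f(H)|\le CP/n$ for every $H\in\mathcal C$ and every guess.*

*Proof.* Put $e_v^l=\|\hat h_v^l-h_v^l\|$ and $E_l=\sum_v\kappa_ve_v^l$, so that $E_0=0$. Comparing the definitions of $R_v^l$ and $a_v^l$ gives

$$\kappa_v\|\hat a_v^l-a_v^l\|\le\|R_v\|+\Lambda\kappa_ve_v^{l-1}+\Lambda\sum_{u\in N_H(v)}e_u^{l-1}.$$

When we sum over $v$, each $e_u^{l-1}$ occurs $\deg(u)$ times in the last term, because $H$ is undirected. Hence

$$\sum_v\kappa_v\|\hat a_v^l-a_v^l\|\le P+2\Lambda E_{l-1}.$$

Similarly, $n\|\hat r^l-r^l\|\le P+E_l$. The Lipschitz bound for $\mathrm{comb}_l$ now yields

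$$E_l\le\Lambda\big(E_{l-1}+P+2\Lambda E_{l-1}+\rho(P+E_{l-1})\big).$$

By induction, $E_L=O(P)$. Thus $n\|\hat r^L-r^L\|=O(P)$, and the claim follows because the head is Lipschitz. □

We draw two consequences. First, let $F$ be a set of edges, and use the true aggregates of $H-F$ as a guess on $H$. Each deleted edge contributes at most $2\Lambda$ to the residual at each endpoint, and all other terms sum to zero. Therefore

$$|f(H)-f(H-F)|\le4\Lambda C|F|/n.\tag{2}$$

Second, let $1/\delta$ be an integer. Let $\Phi(H)$ be the minimum of $\mathrm{head}(\hat r^L)+CP/n$ over all guesses with coordinates in $\delta\mathbb Z$. Then

$$f(H)\le\Phi(H)\le f(H)+O(\delta).\tag{3}$$

The first inequality is Lemma 2. For the second, round the true aggregates to the grid. All guessed features are then within $O(\delta)$ of the true ones. So $\|R_v\|=O(\delta\kappa_v)$ and $\|R_\circ\|=O(\delta n)$, which gives $P=O(\delta n)$.

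Inequality (2) lets us discard a small set of edges. The next lemma chooses it.

**Lemma 3.** *For every $\alpha>0$ there is a $d$ with the following property. Given $G\in\mathcal C$, one can compute a set $F$ of at most $\alpha n$ edges and a rooted forest on $V$ of height below $d$, such that every edge of $G-F$ joins a vertex to one of its ancestors. The running time is polynomial, with an exponent depending only on $\mathcal C$.*

*Proof.* For every $j\ge2$, the edges of $G$ can be partitioned into $j$ sets such that deleting any one set leaves treewidth $O_{\mathcal C}(j)$. The partition can be found within the stated time bound (Demaine et al., 2005). For a large constant $j$, the smallest set $F_1$ has at most $\alpha n/2$ edges.

For all $w$ and $\beta>0$ there is a $t$ such that every vertex-weighted graph of treewidth at most $w$ has a vertex set of at most a $\beta$-fraction of the weight whose deletion leaves treedepth at most $t$ (Dvořák & Sereni, 2020). Apply this to $G-F_1$, with degrees as weights, and delete the edges incident with the resulting set. This shows that deleting at most $\alpha n/2$ further edges leaves no path on $2^t$ vertices.

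That property of an edge set is definable in monadic second-order logic. So a smallest such set $F_2$ can be found in linear time on $G-F_1$ (Arnborg et al., 1991). Take $F=F_1\cup F_2$ and a depth-first search forest of $G-F$. □

### C.2 Max–min optimisation on shallow trees

Fix $d$, $D$, an integer $\Gamma\ge1$ and a finite set $\Sigma$ of *states*. A *tree game* consists of the following data:

- A rooted tree with $n$ nodes and height at most $d$.
- For each node $v$ and each sequence $\pi$ of states on the path from the root to $v$, a map $\Psi_{v,\pi}:\mathbb R^D\to\mathbb R^D$. It is $\Gamma$-Lipschitz, satisfies $\|\Psi_{v,\pi}(0)\|\le\Gamma$, and maps rational vectors to rational vectors in polynomial time.
- For each node, a nonempty *menu* of nonempty subsets of $\Sigma$, each with a nonnegative integer price.

An assignment $\sigma$ of states defines vectors from the leaves upwards by

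$$y_v=\Psi_{v,\pi}\Big(\sum_{u\text{ child of }v}y_u\Big),$$

where $\pi$ is read from $\sigma$. Its *payoff* is the first coordinate of $y_{\mathrm{root}}$. A *strategy* $A$ chooses a set $A_v$ from every menu. Its price is the sum of the chosen prices. Its value $\mathrm{val}(A)$ is the minimum payoff over $\sigma\in\prod_vA_v$.

**Lemma 4.** *For every fixed $\varepsilon>0$, one can compute in polynomial time a list of pairs $(A,x)$ such that:*

*(a) every listed pair satisfies $|x-\mathrm{val}(A)|\le\varepsilon n$;*

*(b) for every strategy $A$, some listed pair $(A',x)$ satisfies $\mathrm{price}(A')\le\mathrm{price}(A)$ and $|x-\mathrm{val}(A)|\le\varepsilon n$.*

*The algorithm solves $O(n)$ linear programs with $O(n)$ variables each and evaluates the maps $O(n)$ times. Only the hidden constants depend on $d,D,\Gamma,\Sigma$ and $\varepsilon$.*

*Proof.* Let $n_v$ be the number of nodes in the subtree of $v$, and put $K=\Gamma^{d+1}+1$. Induction on the height gives $\|y_v\|\le(K-1)n_v$.

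**Profiles.** Let $A$ be a strategy on the subtree of $v$, and let $\tau$ be a sequence of states for the proper ancestors of $v$. Let $Y_v^A(\tau)$ be the set of vectors $y_v$ that assignments allowed by $A$ can produce. We call $Y_v^A$ the *profile* of $A$. Once the states on the root path are fixed, the subtrees of different children are independent. Hence, with Minkowski sums,

$$Y_v^A(\tau)=\bigcup_{s\in A_v}\Psi_{v,\tau s}\Big(\sum_{u\text{ child of }v}Y_u^A(\tau s)\Big).\tag{4}$$

An empty sum is $\{0\}$. Write $\mathrm{hd}$ for the Hausdorff distance, maximised over $\tau$ when applied to profiles. It is subadditive under Minkowski sums and does not increase under unions. A map $\Psi$ increases it by a factor of at most $\Gamma$.

**Shapes.** Put $\varepsilon_{-1}=0$ and $\varepsilon_i=\Gamma(\varepsilon_{i-1}+\eta)+\eta$, where $\eta>0$ is a rational number small enough that $\varepsilon_d\le\min(\varepsilon,1)$. A *shape* $Q$ maps each sequence $\tau$ to a nonempty subset of $\eta\mathbb Z^D\cap[-K,K]^D$. Let the constant $T$ bound the number of shapes at each depth.

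For a node $v$ at depth $d-i$, say that $Q$ *describes* $A$ if $\mathrm{hd}(Y_v^A,n_vQ)\le\varepsilon_in_v$. We compute a list $\mathcal L_v$ of pairs $(A,Q)$, with at most one pair per shape, such that:

1. In every listed pair, $Q$ describes $A$.
2. For every strategy $A$, there is a listed pair $(A',Q)$ such that $\mathrm{price}(A')\le\mathrm{price}(A)$ and $Q$ describes $A$.

At the root, we take $x$ to be $n$ times the least first coordinate in $Q$. This proves the lemma. It remains to compute $\mathcal L_v$ from the lists of the children.

**Plans.** Put

$$\theta=\frac{\eta}{TK(4D+T+1)},\qquad b=\theta n_v.$$

A child $u$ is *small* if $n_u\le b$ and *large* otherwise. There are at most $1/\theta$ large children.

A *selection* chooses $A_v$ and one pair $(A^u,Q_u)\in\mathcal L_u$ for each child. Its *load* $W_Q$ is the sum of $n_u$ over the small children with $Q_u=Q$.

A *plan* chooses $A_v$, one pair for each large child, and an integer $m_Q\in[0,1/\theta]$ for each shape at the depth of the children. There are constantly many plans. A selection *fits* a plan if they agree on $A_v$ and on the large children, and $|W_Q-m_Qb|\le(T+1)b$ for all $Q$.

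A plan defines the following sets, each of constant size:

$$X(\pi)=\sum_{u\text{ large}}n_uQ_u(\pi)+\sum_Q\big(\underbrace{bQ(\pi)+\dots+bQ(\pi)}_{m_Q\text{ summands}}\big).$$

We claim that every fitting selection satisfies

$$\mathrm{hd}\Big(\sum_un_uQ_u(\pi),\,X(\pi)\Big)\le\eta n_v.\tag{5}$$

The Shapley–Folkman lemma states that every point of $\sum_j\mathrm{conv}(Z_j)\subseteq\mathbb R^D$ is a sum of points $z_j\in\mathrm{conv}(Z_j)$, all but at most $D$ of which lie in $Z_j$. For nonempty $Z\subseteq[-K,K]^D$ and $0\le c_j\le b$, it follows that $\sum_jc_jZ$ is within distance $2DKb$ of $(\sum_jc_j)\,\mathrm{conv}(Z)$.

Apply this with $Z=Q(\pi)$, once to the small children of shape $Q$ and once to the $m_Q$ summands in $X(\pi)$. The sets $W_Q\,\mathrm{conv}(Z)$ and $m_Qb\,\mathrm{conv}(Z)$ are within distance $K(T+1)b$. Summing over the shapes bounds the left side of (5) by $TK(4D+T+1)b=\eta n_v$.

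Now obtain $Q^*(\tau)$ by rounding every point of

$$\frac1{n_v}\bigcup_{s\in A_v}\Psi_{v,\tau s}\big(X(\tau s)\big)$$

to $\eta\mathbb Z^D$. This depends only on the plan. Equations (4) and (5) give the following fact.

> $(*)$ Suppose that a selection fits the plan, that a strategy $A$ uses the plan's set $A_v$, and that each selected shape $Q_u$ describes the restriction of $A$ to the subtree of $u$. Then $Q^*$ describes $A$.

Indeed, the distance is at most $(\Gamma(\varepsilon_{i-1}+\eta)+\eta)n_v=\varepsilon_in_v$. Since $\varepsilon_i\le1$, the points of $Q^*$ then lie in $[-K,K]^D$, so $Q^*$ is a shape.

**Realising a plan.** For each plan, solve a linear program with a variable $x_{u,Q}\ge0$ for each small child $u$ and each shape $Q$ occurring in $\mathcal L_u$. Minimise the total price subject to

$$\sum_Qx_{u,Q}=1\ \text{ for all }u,\qquad m_Qb\le\sum_un_ux_{u,Q}\le(m_Q+1)b\ \text{ for all }Q.$$

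Discard the plan if the program is infeasible. Otherwise, take an optimal vertex. At most $T$ load constraints are tight, so the number of positive variables is at most $T$ plus the number of small children. Hence at most $T$ children are assigned fractionally.

Give each small child the cheapest pair in its support. This does not increase the price, and it changes each load by at most $Tb$. The resulting selection fits the plan. By $(*)$, its strategy $A'$ is described by $Q^*$, and we record $(A',Q^*)$. The list $\mathcal L_v$ keeps a cheapest recorded pair for each shape. This proves property 1.

For property 2, let $A$ be any strategy. Apply property 2 to its restriction at each child. Together with $A_v$, this gives a selection of price at most $\mathrm{price}(A)$. Consider the plan that agrees with this selection and has $m_Q=\lfloor W_Q/b\rfloor$. The selection fits this plan and is feasible for its linear program. So the strategy recorded for the plan has price at most $\mathrm{price}(A)$. By $(*)$, the recorded shape describes $A$. □

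### C.3 Proof of Theorem 6

Choose the approximating network so that the score changes by at most $\varepsilon/8$. Choose $\alpha$ in Lemma 3 and the mesh $\delta$ so that the errors in (2) and (3) are also at most $\varepsilon/8$. Compute $F$ and the forest, and add a common root $\circ$. The resulting tree has height at most $d$.

**A common formulation.** A *box* assigns to every entry one of the options *keep*, *change* or *either*, and so describes a set of graphs. We seek a box of price at most $k$ that maximises the minimum of an objective over its graphs.

- For MSR, *keep* costs $1$, *either* costs $0$, and the objective is $g$.
- For CSR, $S$ prescribes the only available option at price $0$, and the objective is $g$.
- For MCR, *keep* costs $0$, *change* costs $1$, and the objective is $-g$.

By changing the sign of the head, we may assume that the objective is $f$.

**The game.** The state of $\circ$ is a grid guess $(\hat r^0,\dots,\hat r^L)$. The state of a vertex $v$ consists of its attributes, a grid guess $(\hat a_v^1,\dots,\hat a_v^L)$, and one presence bit for each edge of $G-F$ from $v$ to an ancestor. There are constantly many states. The menu of $v$ combines the options for these attributes and edges. Guesses are never restricted.

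Each summand of a residual has an *owner*. Vertex $v$ owns its self term in $R_v$ and its term in $R_\circ$. For an edge from $v$ to an ancestor $u$, it owns the terms of that edge in both $R_v$ and $R_u$. Every summand is determined by the states on the root path of its owner. All summands of $R_v$ are owned within the subtree of $v$.

The vectors $y$ have a payoff coordinate and one block of coordinates for each depth. The map $\Psi_{v,\pi}$ performs three operations:

1. It adds each summand owned by $v$ to the block for the depth of the node whose residual contains it.
2. It adds $\mathrm{head}(\hat r^L)$ to the payoff.
3. It adds $C$ times the norm of the block at the depth of $v$ to the payoff, and resets that block to zero.

The root performs only the third operation. When $v$ performs it, the block holds exactly $R_v$. These maps are $(1+C)$-Lipschitz and have bounded norm at zero. For sequences $\pi$ that no menu allows, set $\Psi_{v,\pi}=0$.

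The total payoff is $n\,\mathrm{head}(\hat r^L)+CP$, evaluated on $H-F$. Thus the value of a strategy is $n\min_H\Phi(H-F)$, where $H$ ranges over the corresponding box. The options on $F$ do not affect this value, and we choose options of price $0$ there.

Apply Lemma 4 with accuracy $\varepsilon/16$ to this tree with $n+1$ nodes, and divide its estimates by $n$. Together with the three earlier errors, statements (a) and (b) of the lemma hold for the true box values with error at most $\varepsilon/2$.

Among the listed strategies of price at most $k$, return one with the largest estimate. Its estimate is within $\varepsilon/2$ of the optimum, and its true value is within $\varepsilon$. This proves the two displayed guarantees and solves CSR, MSR and MCR. FMSR needs $O(n)$ calls to CSR.

**Counting.** For CC, we replace the minimum over guesses by a deterministic rounded evaluation on $H-F$. Shift every coordinate of every summand in the definitions of $a_v^l$ and $r^l$ into $[1,2\Lambda+1]$. Treat $\kappa_v$ as a further sum of ones. Summands have owners as above, and absent edges contribute $0$.

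Accumulate each sum up the tree. At every node, add its own summands and the partial sums of its children along a fixed balanced binary tree. After each addition, keep only the leading $\beta$ bits, where $2^\beta=\Theta(d\log(n+1)/\delta)$. All summands are nonnegative, and each passes through $O(d\log(n+1))$ additions. So every sum has relative error $O(\delta)$.

To obtain an aggregate, divide, undo the shift, and round to the nearest grid point in $[-\Lambda,\Lambda]$. Evaluating the layers in this way defines a score $\tilde f(H)$ within $O(\delta)$ of $f(H-F)$. For small enough $\delta$, it is within $\varepsilon$ of the original objective. Every partial sum takes one of $O(\log^2n)$ values.

Call a state assignment *consistent* if each guess equals the result of this procedure applied to the guessed features. The guesses are then determined in the order $\hat r^0,\hat a^1,\hat r^1,\dots$. So every graph $H-F$ has exactly one consistent assignment.

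We count the consistent assignments allowed by $S$ from the leaves upwards, following the binary trees. A table is indexed by the states on the current root path and by the partial sums belonging to the nodes of that path. At an addition, the counts of the two sides multiply. Once the sums of $v$ are complete, we test its guess and sum over its states.

Each index contains constantly many partial sums. So each table has size polylogarithmic in $n$, and the total time is $O(n^2)$. The state of the root determines $\tilde f$. We return the number of consistent assignments with $\tilde f\ge0$, multiplied by $2^{|F\setminus S|}$. This counts every completion with $g>\varepsilon$ and none with $g<-\varepsilon$.

Only Lemma 3 has an exponent that depends on $\mathcal C$. No exponent of $n$ depends on the GNN or on $\varepsilon$. □

### C.4 GCNs and global attention

Theorem 6 extends to every score function that is a uniform limit on $\mathcal C$ of scores of averaging GNNs: apply it with a smaller tolerance to a close approximation. We check this for two architectures with mean pooling and a continuous head.

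A GCN layer computes $h_v'=\mathrm{ReLU}\big(W\sum_{u\in N(v)\cup\{v\}}h_u/\sqrt{\kappa_u\kappa_v}+b\big)$. For $z_v=h_v/\sqrt{\kappa_v}$, this becomes

$$z_v'=\mathrm{ReLU}\Big(\frac W{\kappa_v}\sum_{u\in N(v)\cup\{v\}}z_u+\frac b{\sqrt{\kappa_v}}\Big).$$

So an averaging GNN computes the vectors $z_v$, and they are bounded. The pooled vector is $\frac1n\sum_v\sqrt{\kappa_v}\,z_v$, which has norm $O(\rho)$. Replace $\sqrt{\kappa_v}$ by $\min(\sqrt{\kappa_v},t)$, a continuous function of $1/\kappa_v\in[0,1]$. This changes the pooled vector by $O(\sum_v\kappa_v/(tn))=O(\rho/t)$, which tends to zero.

Global softmax attention is a quotient of averages $\frac1n\sum_u\phi(h_v,h_u)$ with continuous $\phi$, and its denominator is bounded away from zero. On the compact feature range, $\phi$ is uniformly approximated by polynomials $\sum_i\alpha_i(h_v)\beta_i(h_u)$. The averages of the $\beta_i(h_u)$ are available as coordinates of $r^l$.

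### C.5 Proof of Theorem 7

There are $\Delta\ge2$ and a rational $\gamma\in(0,1)$ with the following property. For both VertexCover and DominatingSet on graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish an optimum of at most $k$ from one of at least $k+\gamma n$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). Call these the *small* and *large* cases, and put $\varepsilon=\gamma/24$.

Use one attribute $x$, and define three fractions of the vertex set:

- $p$ is the fraction with $x=1$;
- $q$ is the fraction with $x=0$ that have a neighbour with $x=0$;
- $u$ is the fraction with $x=0$ that have no neighbour with $x=1$.

Mean GNNs compute these fractions, since $\min(1,\Delta\cdot\mathrm{mean})$ tests for a neighbour.

**MSR.** Take a VertexCover instance, set all attributes to $1$, and let $f=\gamma/2-q$. In the small case, fixing the attributes of a cover gives value $\gamma/2$. In the large case, take any $S$ with $|S|\le k$, keep all edges, and set all free attributes to $0$. The vertices counted by $p$ or $q$ form a cover. So $q\ge\gamma$ and $\mathrm{val}(S)\le-\gamma/2$.

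**MCR.** Take a VertexCover instance and remove its isolated vertices, which preserves the gap. Set all attributes to $0$ and let $f=q-\gamma/2$, so that $f(G)>0$. In the small case, flipping a cover gives score $-\gamma/2$. After any $k$ changes, the flipped vertices, one endpoint of each deleted edge and the vertices counted by $q$ together cover $G$. So in the large case every reachable score is at least $\gamma/2$.

**CSR, FMSR and CC.** Take a DominatingSet instance with $k\le n$, and add $n$ triangles and $2(n-k)$ isolated vertices. In the new graph, a smallest dominating set contains a fraction of the vertices that is at most $1/2$ in the small case and at least $1/2+\gamma/6$ in the large case. Set all attributes to $0$ and let $f=p+u-1/2-\gamma/12$, so that $f(G)>0$.

In every completion of $\emptyset$, the vertices counted by $p$ or $u$ dominate $G$. A smallest dominating set arises in this way. Hence $\mathrm{val}(\emptyset)\le-\gamma/12$ in the small case and $\mathrm{val}(\emptyset)\ge\gamma/12$ in the large case. Each of the following therefore happens exactly in the large case: CSR accepts $\emptyset$, FMSR returns $\emptyset$, and CC on $\emptyset$ returns the total number of completions. □

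## D Proof of the Classification

**Proof of Theorem 1.** Paths and star forests are planar, so every minor-closed class belongs to exactly one level. The last column of Table 1 follows from Theorems 6 and 7.

A class at level 0, 1 or 2 excludes a planar minor, so it has bounded treewidth (Robertson & Seymour, 1986). Theorem 2(a) applies to it.

A class at level 0 or 1 excludes, for some $r$, the disjoint union of $r$ stars with $r$ leaves each. Its graphs have fewer than $r$ vertices of degree at least $r(r+1)$, since otherwise we could choose these stars greedily. Hence Theorem 2(b) applies.

At level 0, deleting these high-degree vertices leaves components of bounded degree with no long path. Such components have bounded size, so Theorem 2(c) applies. Wherever CSR takes polynomial time, MSR lies in NP. This gives all remaining upper bounds.

A class at level 1 contains all disjoint unions of paths, and a class at level 2 contains all star forests. Theorem 3 therefore gives the NP-hardness in every *mixed* entry. Theorem 4 gives the *hard* entries for mean GNNs at levels 2 to 4. Proposition 5 gives those for sum GNNs at levels 3 and 4. □
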